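\documentclass{article}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\e}{\epsilon}

\title{Stationary mean-field games with singular controls for L\'evy processes in any dimension and without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stationary mean-field games in which each player steers a L\'evy process with finite mean in $\R^d$ by a control of bounded variation, at a proportional cost. The running cost is continuous, grows at least linearly in the state and obeys a growth bound in the law of the population. It need not be convex or smooth. We prove that equilibria, possibly randomized, exist for the ergodic criterion and for every discount rate below a sharp threshold, which is infinite for superlinear costs. A connected branch of discounted equilibria reaches the ergodic game. On the line, for nonzero noise and strictly convex $C^1$ costs, all equilibria are two-sided reflections, and we recover the existence theorems of Oli\'u (2025). For that model we determine exactly which sets can be the equilibrium diagram over the discount rates in $[0,1]$. In particular, the discounted equilibrium can be unique at each of these rates and still have no abelian limit. For strongly convex and monotone costs the limit exists in every dimension, and we obtain a linear rate with the optimal constant.
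\end{abstract}

\section{Introduction}

A mean-field game (MFG) describes a large population of small players, each of whom reacts only to the distribution of the others. See \cite{LL}, \cite{HMC} and \cite{CD}. In a \emph{stationary} game one looks for a law that is preserved by an optimal response to it.

We consider players who use \emph{singular controls}: they may displace their state by any process of bounded variation and pay in proportion to the displacement. For one player driven by a real L\'evy process with a convex running cost, reflection at barriers is shown to be optimal in \cite{BY}, \cite{NY} and \cite{MO}. For Gaussian--Poisson dynamics in several dimensions see \cite{MR}.

Most stationary games of singular control in the literature have a one-dimensional diffusion as state and a scalar interaction. We mention \cite{CDF}, where the abelian limit is also studied, \cite{DFT}, \cite{CMO}, \cite{FT}, \cite{Can} and \cite{FLRS}. In several dimensions the closest work is \cite{CS}, which builds on \cite{KS}. It obtains relaxed equilibria for diffusions whose coefficients, unlike ours, may depend on the state. The players there optimize an undiscounted cost among stationary controls. The link with the long-run average cost is left open, and the authors observe that their linear programming structure is lost under discounting.

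We start from \cite{O}. There the noise is a real L\'evy process with finite mean and non-monotone paths, and the population acts through one number $p=\int f\,d\mu$. The cost $c(x,p)$ is minimal at $x=0$ for every $p$, and $c_{xx}$ is bounded away from zero outside each neighbourhood of the origin. The main results, Theorems 2.10 and 2.12 of that paper, give a discounted equilibrium of reflecting type, and a sequence of such equilibria that converges to an ergodic one. We improve them in three ways.

First, we prove existence in any dimension, for any L\'evy process with finite mean, and for continuous costs that depend on the whole law and satisfy two growth conditions. Convexity, smoothness and the fixed minimizer are all removed. In this generality reflecting equilibria may not exist (Section \ref{S:other}), so our equilibria are stationary controlled processes that may use extra randomness. For the ergodic criterion the extra randomness can be removed unless the noise is deterministic. Under the hypotheses of \cite{O} our equilibria are exactly the reflecting ones.

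Second, we replace the convergent sequence by a connected branch of equilibria. In the model of \cite{O} we prove a converse: compactness and the presence of such a branch are the only restrictions on the equilibrium values of $p$ over the rates in $[0,1]$. So the passage to a sequence in that paper cannot be avoided.

Third, we give conditions for a full abelian limit. A convergent family exists when the ergodic equilibria form a totally disconnected set. For strongly convex and monotone costs all discounted equilibria converge, at a sharp rate.

The method is to show that the discounted game is an ergodic game whose running cost is $c-\e G_\e$, where $G_\e$ is the discounted value. No free boundary or Dynkin game is needed. The same subtraction defines the Mather measures of deterministic discounted systems in \cite{MS}; see \cite{IMWX} for discounted first-order MFG. Fixed points on sets of stationary laws are used in \cite{JR} and \cite{CS}. Connected sets of fixed points go back to \cite{Br}, and the idea of deducing them from an ordinary fixed point theorem appears in \cite{SS}.

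Section \ref{S:frame} contains the model and the statements. Existence is proved in Section \ref{S:exist}, and the ergodic problem is treated further in Section \ref{S:erg}. Section \ref{S:convex} deals with strictly convex costs. Section \ref{S:ex} contains the converse and the examples of sharpness, and Section \ref{S:N} returns to finitely many players.

\section{Framework and main results}\label{S:frame}

\subsection{L\'evy processes, controls and cost functions}

Fix the law of a L\'evy process $X$ in $\R^d$ with $X_0=0$ and $\E|X_1|<\infty$, and put $m=\E X_1$. Then $\E\sup_{t\le1}|X_t|<\infty$ \citep[Theorem 25.18]{Sato}. A displacement $z$ costs $q(z)$, where $q$ is convex, positively homogeneous, and positive away from the origin. Let $\underline q$ and $\bar q$ be its minimum and maximum on the unit sphere. When $d=1$ we have $q(z)=q_uz^++q_dz^-$ with $q_u,q_d>0$. Filtrations are always augmented to satisfy the usual conditions, and $\int_s^t$ means $\int_{(s,t]}$.

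\begin{definition}
An \emph{admissible control} consists of a stochastic basis, an adapted copy of $X$ whose increments after each time $t$ are independent of $\cF_t$, and an adapted c\`adl\`ag process
\[
Y_t=Y_0+X_t+\xi_t
\]
such that $\E|Y_0|+\E Q_t<\infty$ for all $t$. Here $Q_t=\sup\sum_iq(\xi_{t_{i+1}}-\xi_{t_i})$, the supremum being over the partitions of $[0,t]$. We denote the control by $Y$. It is \emph{stationary} if the law of $(X_{s+t}-X_s,Y_{s+t})_{t\ge0}$ does not depend on $s$.
\end{definition}

Let $g\colon\R^d\to[0,\infty)$ be continuous, with
\[
\kappa:=\liminf_{|x|\to\infty}\frac{g(x)}{q(-x)}\in(0,\infty].
\]
Let $\cP_R$ be the set of probability measures with $\int g\,d\mu\le R$, and let $\cP=\bigcup_R\cP_R$. We use the weak topology, in which $\cP_R$ is compact and metrizable.

\begin{assumption}\label{A}
The running cost $c\colon\R^d\times\cP\to[0,\infty)$ satisfies:
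\begin{itemize}
\item[\rm(i)] $c(x,\mu)\ge g(x)$;
\item[\rm(ii)] $c$ is continuous on $\R^d\times\cP_R$ for every $R$;
\item[\rm(iii)] $M(R):=\sup\{c(x,\mu)\colon|x|\le1,\ \mu\in\cP_R\}=o(R)$ as $R\to\infty$.
\end{itemize}
\end{assumption}

For instance, one can take $c=g+F$ with any bounded continuous $F(x,\mu)\ge0$. There is no upper bound on the growth in $x$, so the uncontrolled process may have infinite cost.

\begin{definition}
For $\mu\in\cP$ and an admissible $Y$, put $C_t=\int_0^tc(Y_s,\mu)\,ds+Q_t$. The $\e$-discounted cost from $x$ and the ergodic cost are
\[
J_\e(x,Y,\mu)=\E\Big(q(Y_0-x)+\int_0^\infty e^{-\e t}dC_t\Big),\qquad
J(Y,\mu)=\limsup_{T\to\infty}\frac{\E C_T}{T}.
\]
Their infima over all admissible controls are $G_\e(x,\mu)$ and $G(\mu)$.
\end{definition}

The initial jump does not affect a long-run average, which is why $x$ does not appear in $J$.

\begin{definition}\label{D:eq}
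A stationary control $Y$ with $Y_0\sim\mu\in\cP$ is
\begin{itemize}
\item[\rm(i)] an \emph{$\e$-discounted equilibrium} if $\E\big(\int_0^\infty e^{-\e t}dC_t\mid\cF_0\big)=G_\e(Y_0,\mu)$ a.s.;
\item[\rm(ii)] an \emph{ergodic equilibrium} if $J(Y,\mu)=G(\mu)$.
\end{itemize}
The sets of the corresponding laws $\mu$ are $\cE_\e$ and $\cE_0$. The rate $\e=0$ always refers to the ergodic problem.
\end{definition}

Note that an equilibrium is compared with all admissible controls, stationary or not.

Suppose that $d=1$ and $X\not\equiv0$. For $a<b$, the \emph{reflection} in $[a,b]$ from $x$ starts at the point of $[a,b]$ nearest to $x$ and solves
\[
Y=Y_0+X+U-D\in[a,b],\qquad\int_0^\infty(Y_t-a)\,dU_t=\int_0^\infty(b-Y_t)\,dD_t=0,
\]
with $U,D$ nondecreasing and null at zero. For $a=b$ it is the constant $a$, which is admissible only if $X$ has bounded variation. Let $\pi^{a,b}$ be its stationary law. We call $(a,b)$ an \emph{equilibrium pair} at the rate $\e\ge0$ if, from every $x$, the reflection in $[a,b]$ is admissible and attains the value against $\pi^{a,b}$. This is the notion of equilibrium in \cite{O}.

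\begin{definition}\label{D:scalar}
A \emph{scalar model} has $d=1$, $X\not\equiv0$ and $c(x,\mu)=c_0(x,\int f\,d\mu)$ for compactly supported $\mu$. Here $f$ and $c_0\ge0$ are continuous, each $c_0(\cdot,p)$ is $C^1$, strictly convex and minimal at zero, and $\inf_p|\partial_xc_0(x,p)|\to\infty$ as $|x|\to\infty$. Its \emph{equilibrium diagram} is
\[
\Big\{\Big(\e,\int f\,d\pi^{a,b}\Big)\colon0\le\e\le1,\ (a,b)\text{ is an equilibrium pair at the rate }\e\Big\}.
\]
\end{definition}

Every game that satisfies \cite[Assumption 2.5]{O} is a scalar model.

\subsection{Main results}

The first two theorems need no convexity.

\begin{theorem}\label{T:exist}
Under Assumption \ref{A}:
\begin{itemize}
\item[\rm(i)] $\cE_\e\neq\emptyset$ for every $\e\in[0,\kappa)$;
\item[\rm(ii)] for every $\bar\e\in(0,\kappa)$, the set $\Gamma=\{(\e,\mu)\colon0\le\e\le\bar\e,\ \mu\in\cE_\e\}$ is compact, and it has a connected component that projects onto $[0,\bar\e]$.
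\end{itemize}
\end{theorem}

Existence can fail for every $\e\ge\kappa$; see Section \ref{S:other}.

\begin{theorem}\label{T:erg}
Under Assumption \ref{A}:
\begin{itemize}
\item[\rm(i)] If $\e_n\downarrow0$ and $\mu_n\in\cE_{\e_n}$, then $(\mu_n)$ is relatively compact. Along any subsequence with limit $\mu$ we have $\mu\in\cE_0$ and $\e_nG_{\e_n}(x,\mu_n)\to G(\mu)$ for all $x$.
\item[\rm(ii)] If $\cE_0$ is totally disconnected, for instance countable, one can choose $\mu_\e\in\cE_\e$, $0\le\e<\kappa$, so that $\mu_\e\to\mu_0$ as $\e\downarrow0$.
\item[\rm(iii)] If $X$ is not deterministic, then for every $\mu\in\cE_0$ there is a control $Y$ adapted to the filtration of $X$ such that $J(Y,\mu)=G(\mu)$ and $Y_t\to\mu$ in distribution.
\end{itemize}
\end{theorem}

Convexity gives more structure. We write $W_2$ for the quadratic Wasserstein distance.

\begin{theorem}\label{T:convex}
Let Assumption \ref{A} hold, let each $c(\cdot,\mu)$ be strictly convex, and let $0\le\e<\kappa$.
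\begin{itemize}
\item[\rm(i)] Every $\mu\in\cE_\e$ has compact support. If $\e>0$, every equilibrium $Y$ is adapted to the filtration generated by $Y_0$ and $X$.
\item[\rm(ii)] If $d=1$, $X\not\equiv0$ and each $c(\cdot,\mu)$ is $C^1$, then $\cE_\e$ consists exactly of the laws $\pi^{a,b}$ of the equilibrium pairs.
\item[\rm(iii)] Suppose that $0\le\gamma<\lambda$, that each $c(\cdot,\mu)-\frac\lambda2|\cdot|^2$ is convex, and that
\begin{equation}\label{E:mono}
\int\big(c(x,\mu)-c(x,\nu)\big)(\mu-\nu)(dx)\ge-\gamma W_2(\mu,\nu)^2
\end{equation}
for all compactly supported $\mu,\nu$. Then $\cE_0$ has a single element $\mu_0$, and
\[
W_2(\mu,\mu_0)\le\frac{\bar q\,\e}{\lambda-\gamma}\qquad\text{for all }\mu\in\cE_\e.
\]
The constant cannot be improved.
\end{itemize}
\end{theorem}

For $\gamma=0$, \eqref{E:mono} is the monotonicity condition of \cite{LL}. The last theorem does not require Assumption \ref{A}.

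\begin{theorem}\label{T:scalar}
{\rm(i)} A scalar model has equilibrium pairs at every rate $\e\ge0$. For $\e>0$ they satisfy $a<0<b$, and they stay bounded as $\e\downarrow0$. If equilibrium pairs $(a_n,b_n)$ at rates $\e_n\downarrow0$ converge to $(a,b)$, then $(a,b)$ is an ergodic equilibrium pair and $\e_nG_{\e_n}(x,\pi^{a_n,b_n})\to G(\pi^{a,b})$ for all $x$.

{\rm(ii)} A set $Z\subset[0,1]\times\R$ is the equilibrium diagram of a scalar model if and only if it is compact and contains a connected set that meets both $\{0\}\times\R$ and $\{1\}\times\R$. The model can be chosen to satisfy all the hypotheses of \cite{O}, with $c_0\in C^\infty$, $f(x)=x$, and exactly one equilibrium pair for each point of $Z$.
\end{theorem}

\begin{remark}
Part {\rm(i)} contains the existence statement of \cite[Theorem 2.10]{O} and all of \cite[Theorem 2.12]{O}. The descriptions of the value through the generator and a Dynkin game in the first of these concern the one-player problem with $p$ fixed, and we do not revisit them.
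\end{remark}

\section{Existence of mean-field equilibria}\label{S:exist}

In this section and the next, Assumption \ref{A} holds and $\bar\e\in(0,\kappa)$ is fixed.

\subsection{Stationary controls}

We first need one control of finite cost.

\begin{lemma}\label{L:reset}
The \emph{resetting control} starts at $0$ and sends the state back to $0$ at integer times and whenever it would leave the closed unit ball. It satisfies $|Y|\le1$ and $\E Q_t\le K(1+t)$ for a constant $K$.
\end{lemma}

\begin{proof}
The stopping time
\begin{equation}\label{E:tau}
\tau=1\wedge\inf\{t\colon|X_t|>1\}
\end{equation}
is a.s.\ positive. Iterating it cuts $X$ into i.i.d.\ cycles, and the number of cycles needed to cover $[0,1]$ is an integrable stopping time for this sequence. Each cycle contributes to $Q_1$ at most $\bar q$ times a copy of $\sup_{t\le\tau}|X_t|$. Wald's identity gives $K:=\E Q_1<\infty$, and the control starts afresh at each integer.
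\end{proof}

We identify a control with the law of $(X_t,Y_t)_{t\in\mathbb Q_+}$ on the Polish product space $(\R^{2d})^{\mathbb Q_+}$. Call a law $P$ on this space \emph{compatible} if $X_0=0$ and, for rational $s<t$, the increment $X_t-X_s$ has the prescribed law and is independent of $(X_r,Y_r)_{r\le s}$. Since the law of the increment is prescribed, this is a family of linear identities between integrals of bounded continuous functions. So compatibility is preserved by mixtures and weak limits. The same holds for invariance under the shifts $(X,Y)\mapsto(X_{s+\cdot}-X_s,Y_{s+\cdot})$, $s\in\mathbb Q_+$.

On this space we define $Q_1$ by rational partitions. It is lower semicontinuous, and hence so is the affine function $\ell(P)=\E_PQ_1$. Let $\mu_P$ be the law of $Y_0$. Put
\[
\cS_R=\Big\{P\text{ compatible and shift invariant}\colon\ell(P)+\int g\,d\mu_P\le R\Big\}
\]
and $\cS=\bigcup_R\cS_R$.

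\begin{lemma}\label{L:S}
Each $\cS_R$ is convex and compact. The elements of $\cS$ are exactly the laws of the stationary controls with marginal in $\cP$, and these satisfy $\E Q_t=t\ell(P)$.
\end{lemma}

\begin{proof}
The set $\cS_R$ is convex and closed by the preceding remarks. It is tight because each coordinate is tight.

Let $P\in\cS$. The variation of $\xi=Y-Y_0-X$ along the rationals is additive over intervals. By shift invariance, $\E(Q_t-Q_s)=(t-s)\ell(P)$ for rational $s<t$. Hence $\xi$ has right limits, which form a c\`adl\`ag process of finite variation. This process agrees a.s.\ with $\xi$ at rational times, because $\underline q\,\E|\xi_t-\xi_s|\le(t-s)\ell(P)$. The process $X$ extends to a L\'evy process in the same way. Independence of the increments from the past, and stationarity, pass to real times by limits from the right. Finally $\E|Y_0|<\infty$ because $\kappa>0$. The converse is immediate.
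\end{proof}

\begin{lemma}\label{L:avg}
Let $k$ be continuous, with $k-\alpha g$ bounded below for some $\alpha>0$. Suppose that admissible controls $Y^n$ and times $T_n\to\infty$ satisfy
\[
\limsup_n\frac1{T_n}\E\Big(\int_0^{T_n}k(Y^n_t)\,dt+Q^n_{T_n}\Big)\le v<\infty.
\]
Then some $P\in\cS$ satisfies $\ell(P)+\int k\,d\mu_P\le v$.
\end{lemma}

\begin{proof}
Let $P_n$ be the average over $s\in[0,T_n]$ of the laws of the $n$-th control shifted by $s$. It is compatible, and it differs from its own shift by $r$ by at most $2r/T_n$ in total variation. The integrals $\int g\,d\mu_{P_n}$ are bounded. So every coordinate is tight, and a subsequence converges to a compatible, shift invariant $P$. For every $N$,
\[
\E_{P_n}(Q_1\wedge N)\le\frac1{T_n}\int_0^{T_n-1}\E(Q^n_{s+1}-Q^n_s)\,ds+\frac N{T_n}\le\frac{\E Q^n_{T_n}+N}{T_n}.
\]
By lower semicontinuity, $\E_P(Q_1\wedge N)+\int k\,d\mu_P\le v$. Let $N\to\infty$.
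\end{proof}

\subsection{The adjusted running cost}

Define
\[
w(\e,x,\mu)=\begin{cases}\e G_\e(x,\mu),&\e>0,\\ G(\mu),&\e=0,\end{cases}
\qquad\tilde c(\e,x,\mu)=c(x,\mu)-w(\e,x,\mu).
\]
Subadditivity of $q$ gives
\begin{equation}\label{E:lip}
G_\e(x,\mu)\le q(y-x)+G_\e(y,\mu),
\end{equation}
so $w$ is $\e\bar q$-Lipschitz in $x$. For $\mu\in\cP_R$, the resetting control gives $0\le w\le\e q(-x)+M(R)+K(1+\e)$. Choose $\alpha\in(0,1)$ with $\bar\e<(1-\alpha)\kappa$. Then there is a constant $K_1$, independent of $R$, such that
\begin{equation}\label{E:coer}
\tilde c(\e,x,\mu)\ge\alpha g(x)-M(R)-K_1\qquad\text{for }0\le\e\le\bar\e,\ \mu\in\cP_R.
\end{equation}

The next lemma is the form of dynamic programming that we need.

\begin{lemma}\label{L:dpp}
Fix $\e>0$ and $\mu\in\cP$, and write $V=G_\e(\cdot,\mu)$. For an admissible $Y$ let $\rho_t=\E\big(\int_t^\infty e^{-\e(s-t)}dC_s\mid\cF_t\big)$. Then
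\begin{itemize}
\item[\rm(i)] $\rho_t\ge V(Y_t)$ a.s.
\end{itemize}
If $\E\rho_0<\infty$, then also
\begin{itemize}
\item[\rm(ii)] $\E(\rho_t-V(Y_t))\le e^{\e t}\,\E(\rho_0-V(Y_0))$;
\item[\rm(iii)] $\rho_t+C_t-\e\int_0^t\rho_s\,ds$ is a martingale.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $A\in\cF_t$ have positive probability, with $|Y_t-x|\le\delta$ on $A$. Under $\P(\cdot\mid A)$ the control shifted by $t$ is admissible. Hence $V(x)\le\bar q\delta+\E(\rho_t\mid A)$, and so $\E(V(Y_t)\mid A)\le2\bar q\delta+\E(\rho_t\mid A)$. As $x$, $\delta$ and $A$ are arbitrary, (i) follows.

(ii) Let $t>0$. Partition $\R^d$ into countably many Borel cells of diameter at most $\delta$. Choose a point in each cell and a $\delta$-optimal control from that point. Realize these controls independently of each other and of $Y$. Follow $Y$ before time $t$. From time $t$ on, use the noise increments and the state process attached to the cell that contains $Y_t$. This is an admissible control, and (i) at time zero gives
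\[
\E V(Y_0)\le\E\int_0^te^{-\e s}dC_s+e^{-\e t}\big(\E V(Y_t)+(2\bar q+1)\delta\big).
\]
Let $\delta\to0$ and compare with $\E\rho_0=\E\int_0^te^{-\e s}dC_s+e^{-\e t}\E\rho_t$.

(iii) The process $r_t=\int_t^\infty e^{-\e(s-t)}dC_s$ satisfies $r_t+C_t-\e\int_0^tr_s\,ds=r_0$. Take conditional expectations of the increments.
\end{proof}

For $P\in\cS$ put
\[
I(P,\mu)=\ell(P)+\int c(x,\mu)\,\mu_P(dx),\qquad
\Phi(\e,\mu,P)=\ell(P)+\int\tilde c(\e,x,\mu)\,\mu_P(dx),
\]
and let $B(\e,\mu)=\{P\in\cS\colon\Phi(\e,\mu,P)\le0\}$. The following result treats both criteria as one linear minimization over $\cS$.

\begin{proposition}\label{P:gap}
For $0\le\e\le\bar\e$ and $\mu\in\cP$,
\[
\min_{P\in\cS}\Phi(\e,\mu,P)=0.
\]
A stationary control with law $P\in\cS$ is an equilibrium at the rate $\e$ if and only if $P\in B(\e,\mu_P)$.
\end{proposition}

\begin{proof}
A stationary control has $\E C_t=tI(P,\mu)$. Hence $\Phi=J(Y,\mu)-G(\mu)$ if $\e=0$, and $\Phi=\e\E(\rho_0-V(Y_0))$ if $\e>0$. With Lemma \ref{L:dpp}(i), this proves $\Phi\ge0$ and the last assertion.

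It remains to find $P$ with $\Phi\le0$. For $\e=0$, apply Lemma \ref{L:avg} to $k=c(\cdot,\mu)$, a minimizing sequence for $J$, and sufficiently large times $T_n$.

For $\e>0$ and $T>0$, choose $Y$ with $J_\e(0,Y,\mu)\le V(0)+e^{-\e T}$. By \eqref{E:lip}, $\E(\rho_0-V(Y_0))\le e^{-\e T}$. Parts (iii) and (ii) of Lemma \ref{L:dpp} now give
\begin{align*}
\E\Big(\int_0^T\tilde c(\e,Y_t,\mu)\,dt+Q_T\Big)
&=\E\rho_0-\E\rho_T+\e\int_0^T\E(\rho_t-V(Y_t))\,dt\\
&\le V(0)+2.
\end{align*}
The bound does not depend on $T$. By \eqref{E:coer}, Lemma \ref{L:avg} applies with $k=\tilde c(\e,\cdot,\mu)$ and $v=0$.
\end{proof}

\subsection{Semicontinuity of the value}

Since $c$ may grow arbitrarily fast, we approximate by bounded controls. For an admissible $Y$ we use the integrable, nondecreasing bound
\[
S_t=|Y_0|+\sup_{s\le t}|X_s|+Q_t/\underline q\ \ge\ \sup_{s\le t}|Y_s|.
\]
To \emph{cut} a control at a stopping time $\sigma$ means to move the state to $0$ at time $\sigma$ and to start the resetting control there.

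\begin{lemma}\label{L:block}
Let $\mu\in\cP_R$, $P\in B(0,\mu)$ and $K_2=1+\int|x|\,d\mu_P$. For every integer $T\ge1$ there is a bounded control $\hat Y$ on $[0,T]$, adapted to the filtration generated by $X$ and one independent uniform variable, such that
\begin{itemize}
\item[\rm(i)] $\E|\hat Y_0|\le K_2$, $\E|\hat Y_T|\le K_2$ and $\E\hat C_T\le TG(\mu)+1$;
\item[\rm(ii)] for all $t\le T$, the law of $\hat Y_t$ is within Prokhorov distance $1/T$ of $\mu_P$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Y$ have law $P$, and let $1/h$ be an integer. Put $Y^h_t=Y_{ih}+X_t-X_{ih}$ for $ih\le t<(i+1)h$. Then $Q^h_T\le Q_T$ and $|Y^h_t|\le S_t$, and $Y^h$ agrees with $Y$ at $0$ and $T$. The law of $Y^h_t$ is the convolution of $\mu_P$ with the law of some $X_s$, $s<h$. So it tends to $\mu_P$ as $h\to0$, uniformly in $t$.

Let $\hat Y$ be $Y^h$ cut at $\sigma=\inf\{t\colon|Y^h_t|>n\}$, where $n\ge1$. Then $|\hat Y|\le n$, the two moment bounds hold, and $\{\sigma\le T\}\subset\{S_T\ge n\}$. With $c_n=\max_{|x|\le n}c(x,\mu)$,
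\begin{multline*}
\E\hat C_T\le\int_0^T\E\big(c(Y^h_t,\mu)\wedge c_n\big)\,dt+T\ell(P)\\
+\E\big(\bar qS_T+(M(R)+K)(1+T);\,S_T\ge n\big).
\end{multline*}
Fix $n$ so that the last term is at most $1/2$ and $\P(S_T\ge n)\le1/(2T)$. As $h\to0$, the upper limit of the first two terms is at most $TI(P,\mu)=TG(\mu)$. So (i) and (ii) hold for small $h$.

Finally, the conditional law of $Y_{ih}$ given $X$ and $Y_0,\dots,Y_{(i-1)h}$ depends on $X$ only through its path up to time $ih$, because the later increments are independent of $\cF_{ih}$. We may therefore sample these variables successively from that path, the earlier samples and independent uniform variables \citep[Lemma 3.22]{Kal}. This does not change their joint law with $X$. One uniform variable generates all those that are needed.
\end{proof}

We call such a control a \emph{block} of length $T$. Blocks can be run one after another, with independent uniform variables and a jump from the end of one to the start of the next. Counting these jumps, a block of length $T$ has expected cost at most
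\begin{equation}\label{E:beta}
\beta_T=TG(\mu)+1+2\bar qK_2.
\end{equation}

\begin{proposition}\label{P:usc}
For every $R$, the function $w$ is upper semicontinuous on $[0,\bar\e]\times\R^d\times\cP_R$, and $\Phi$ is lower semicontinuous on $[0,\bar\e]\times\cP_R\times\cS$.
\end{proposition}

\begin{proof}
Consider first a point $(\e,x,\mu)$ with $\e>0$. Let $J_\e(x,Y,\mu)<\infty$, and cut $Y$ at $\sigma_n=n\wedge\inf\{t\colon|Y_t|>n\}$. This increases the cost by at most
\[
\E\Big(e^{-\e\sigma_n}\Big(\bar qS_{\sigma_n}+\frac{M(R)+K(1+\e)}\e\Big)\Big).
\]
We have $\sigma_n\to\infty$ and $e^{-\e t}S_t\le\e\int_t^\infty e^{-\e s}S_s\,ds$, and the last integral has finite mean for $t=0$. So the increase tends to zero by dominated convergence. Thus $G_\e$ is the infimum of $J_\e$ over the bounded controls with $\E Q_t=O(1+t)$. For each of these, $J_\e(x,Y,\mu)$ is jointly continuous on $(0,\infty)\times\R^d\times\cP_R$. This gives upper semicontinuity where $\e>0$.

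Now consider $(0,x,\mu)$. Repeat a block of length $T$ for $\mu$ indefinitely, and let $n$ bound it. Started from $x'$, its expected cost against $\mu$ up to time $t$ is at most $\bar q|x'|+(1+t/T)\beta_T$. Hence, for all $\e\ge0$,
\[
w(\e,x',\mu')\le\max_{|y|\le n}|c(y,\mu')-c(y,\mu)|+\frac{\beta_T}T+\e(\beta_T+\bar q|x'|).
\]
Let $(\e,x',\mu')\to(0,x,\mu)$ and then $T\to\infty$. The right side tends to $G(\mu)$.

So $\tilde c$ is lower semicontinuous, and it is bounded below by \eqref{E:coer}. The claim on $\Phi$ follows from the portmanteau theorem applied to $\delta_\e\otimes\mu_P\otimes\delta_\mu$.
\end{proof}

\subsection{Fixed point}

We use two classical results. The Kakutani--Fan--Glicksberg theorem says that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself, with closed graph and nonempty convex values, has a fixed point \citep[Corollary 17.55]{AB}. The second result concerns two closed subsets of a compact metric space. If no connected set meets both, then the space splits into two disjoint compact sets, one containing each \citep[Theorem 5.2]{Nad}.

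\begin{proof}[Proof of Theorem \ref{T:exist}]
By Assumption \ref{A}(iii) there is $R_0\ge g(0)$ such that $M(R)+K_1<\alpha R$ for all $R\ge R_0$. By \eqref{E:coer},
\begin{equation}\label{E:apriori}
R\ge R_0,\quad\mu\in\cP_R,\quad P\in B(\e,\mu)\quad\Longrightarrow\quad\ell(P)+\int g\,d\mu_P<R.
\end{equation}
An equilibrium with $\int g\,d\mu\ge R_0$ would contradict this for $R=\int g\,d\mu$. So every equilibrium at a rate $\e\le\bar\e$ has its marginal in $\cP_{R_0}$ and its law in $\cS_{R_0}$.

Let $\mathcal K=[0,\bar\e]\times\cS_{R_0}$. It is nonempty because $B(0,\delta_0)\subset\cS_{R_0}$. By \eqref{E:apriori} and Propositions \ref{P:gap} and \ref{P:usc}, the correspondence $(\e,P)\mapsto B(\e,\mu_P)$ from $\mathcal K$ to $\cS_{R_0}$ has nonempty convex values and closed graph. In particular
\[
\Sigma=\{(\e,P)\in\mathcal K\colon P\in B(\e,\mu_P)\}
\]
is compact.

Suppose that no connected subset of $\Sigma$ meets both $\{\e=0\}$ and $\{\e=\bar\e\}$. Then $\Sigma$ is a disjoint union of compact sets $\Sigma_0$ and $\Sigma_1$, possibly empty, where $\Sigma_0$ contains the points with $\e=0$ and $\Sigma_1$ those with $\e=\bar\e$. Take a continuous $\phi\colon\mathcal K\to[0,\bar\e]$ equal to $\bar\e$ on $\Sigma_0$ and to $0$ on $\Sigma_1$. The correspondence
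\[
(\e,P)\mapsto\{\phi(\e,P)\}\times B(\e,\mu_P)
\]
has a fixed point, which belongs to $\Sigma$. If it lies in $\Sigma_0$, then $\e=\bar\e$ and it lies in $\Sigma_1$. If it lies in $\Sigma_1$, then $\e=0$ and it lies in $\Sigma_0$. Both cases are impossible.

Hence a connected subset of $\Sigma$ projects onto $[0,\bar\e]$. The set $\Gamma$ is the image of $\Sigma$ under the continuous map $(\e,P)\mapsto(\e,\mu_P)$, so (ii) holds. Since $\bar\e<\kappa$ was arbitrary, so does (i).
\end{proof}

\section{The ergodic problem and the abelian limit}\label{S:erg}

\begin{proof}[Proof of Theorem \ref{T:erg}]
(i) Compactness of $\Gamma$ gives relative compactness and $\mu\in\cE_0$. Proposition \ref{P:usc} gives $\limsup\e_nG_{\e_n}(x,\mu_n)\le G(\mu)$. For the lower bound let $P_n$ be the law of an equilibrium with marginal $\mu_n$. Since $\Phi(\e_n,\mu_n,P_n)=0$,
\[
\e_nG_{\e_n}(x,\mu_n)\ge I(P_n,\mu_n)-\e_n\bar q\int|y-x|\,\mu_n(dy).
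\]
First moments are bounded on $\cP_{R_0}$, so the last term tends to zero. The function $I$ is lower semicontinuous on the compact set $\cS_{R_0}\times\cP_{R_0}$, and $I(\cdot,\mu)\ge G(\mu)$. Hence $\liminf I(P_n,\mu_n)\ge G(\mu)$.

(ii) Take a point $(0,\mu_0)$ of the component in Theorem \ref{T:exist}(ii). In a compact connected metric space with more than one point, each point lies in compact connected sets of arbitrarily small positive diameter \citep[Corollary 5.5]{Nad}. Such a set through $(0,\mu_0)$ cannot lie in $\{0\}\times\cE_0$. It therefore projects onto an interval $[0,\e']$ with $\e'>0$. So the distance from $\mu_0$ to $\cE_\e$ tends to zero as $\e\downarrow0$.

(iii) Let $P$ be the law of an ergodic equilibrium with marginal $\mu$. Run its blocks of lengths $1,2,3,\dots$ in succession, and call the result $\hat Y$. By Lemma \ref{L:block}(ii), $\hat Y_t\to\mu$ in distribution. If $t$ lies in the $n$-th block, then $t\ge n(n-1)/2$ and $\E\hat C_t\le\beta_1+\dots+\beta_n$. By \eqref{E:beta}, $J(\hat Y,\mu)=G(\mu)$. The control $\hat Y$ can be built from its noise and a single independent uniform variable.

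We now extract that variable from $X$. If the jump measure is not zero, let $\sigma$ be the time of the first jump larger than a suitably small level, and let $N=\lceil\sigma\rceil$. Since $\sigma$ is exponential, $N-\sigma$ has a continuous law and is independent of $N$. If the jump measure is zero, let $N=1$; then some coordinate of $X_1$ has a continuous law. In both cases $N$ is an integrable, integer-valued stopping time of $X$, and there is a uniform variable $\zeta$ that is known at time $N$ and independent of $N$.

Use the resetting control before $N$. Its expected cost is finite by Wald's identity. For $t\ge N$ put $Y_t=\hat Y_{t-N}$, where $\hat Y$ is built from $\zeta$ and $X_{N+\cdot}-X_N$. This control is adapted to $X$. Its expected cost up to any time exceeds that of $\hat Y$ by at most a constant, so $J(Y,\mu)=G(\mu)$. Since $\hat Y$ is independent of $N$, we also have $Y_t\to\mu$ in distribution.
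\end{proof}

\section{Strictly convex costs}\label{S:convex}

In Sections \ref{S:opt} and \ref{S:refl}, Assumption \ref{A} holds, $\mu\in\cP_R$ is fixed with $R\ge R_0$, and $k=c(\cdot,\mu)$ is strictly convex.

\subsection{Optimal controls}\label{S:opt}

For $0<\e\le\bar\e$ write $V=G_\e(\cdot,\mu)$, and call $Y$ \emph{optimal} if $\rho_0=V(Y_0)$ a.s. By Lemma \ref{L:dpp}, it then satisfies $\rho_t=V(Y_t)$ for all $t$. Stationary controls with law in $B(\e,\mu)$ are optimal. By \eqref{E:lip} and Lemma \ref{L:dpp}(i), a minimizer of $J_\e(x,\cdot,\mu)$ is also optimal, and it satisfies
\begin{equation}\label{E:init}
V(x)=q(Y_0-x)+V(Y_0)\quad\text{a.s.}
\end{equation}

\begin{lemma}\label{L:opt}
Let $0<\e\le\bar\e$. The infimum that defines $V$ may be restricted to controls adapted to $X$, and $V$ is convex. Every optimal control is adapted to the filtration of $Y_0$ and $X$, and stays in the compact set
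\[
H=\{x\colon\alpha g(x)\le M(R)+K_1+q(m)\}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be trivial or equal to $\sigma(Y_0)$. Put $\tilde Y_t=\E(Y_t\mid\mathcal G\vee\sigma(X))$, computed with a regular conditional law of the path. This process is c\`adl\`ag by dominated convergence. It is adapted to the filtration of $\mathcal G$ and $X$, because the increments after $t$ are independent of $\cF_t$. By Jensen's inequality it is admissible and costs no more than $Y$. By strict convexity a finite cost strictly decreases unless $\tilde Y=Y$.

Taking $\mathcal G$ trivial proves the first claim. Convexity of $V$ follows, since $J_\e$ is jointly convex in $(x,Y)$ on controls adapted to $X$. Taking $\mathcal G=\sigma(Y_0)$ keeps the initial state. So Lemma \ref{L:dpp}(i) forces $\tilde Y=Y$ when $Y$ is optimal.

For $s<t$, \eqref{E:lip} gives $V(Y_t)+Q_t-Q_s\ge V(Y_s+X_t-X_s)$. By Jensen's inequality and \eqref{E:lip} again,
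\[
\E\big(V(Y_t)+Q_t-Q_s\mid\cF_s\big)\ge V\big(Y_s+(t-s)m\big)\ge V(Y_s)-(t-s)q(m).
\]
If $Y$ is optimal, then $V(Y_t)+Q_t+\int_0^t(k-\e V)(Y_r)\,dr$ is a martingale by Lemma \ref{L:dpp}(iii). Therefore
\[
\E\Big(\frac1{t-s}\int_s^t(k-\e V)(Y_r)\,dr\Bigm|\cF_s\Big)\le q(m).
\]
Let $t\downarrow s$. Fatou's lemma gives $(k-\e V)(Y_s)\le q(m)$, and so $Y_s\in H$ by \eqref{E:coer}.
\end{proof}

\begin{lemma}\label{L:join}
Any $P^1,P^2\in\cS$ are the laws of two jointly stationary controls on one basis with the same $X$. Consequently $B(0,\mu)$ has a single element. It is the limit as $\e\downarrow0$ of any choice of $P_\e\in B(\e,\mu)$, and its marginal is carried by $H$.
\end{lemma}

\begin{proof}
Take $Y^1$ and $Y^2$ conditionally independent given $X$. The conditional law of $(Y^i_r)_{r\le s}$ given $X$ depends only on $(X_r)_{r\le s}$. The same is then true of the pair, so the joint law is compatible. Average its shifts over $[0,n]$, as in Lemma \ref{L:avg}. The two marginals remain $P^1$ and $P^2$, so the averages are tight. Any limit point is a compatible, shift invariant coupling, and it extends to real times as in Lemma \ref{L:S}.

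If $P^1,P^2\in B(0,\mu)$, then $(Y^1+Y^2)/2$ is a stationary control. Its ergodic cost is less than $G(\mu)$ unless $Y^1=Y^2$. So $P^1=P^2$. The other claims follow from \eqref{E:apriori}, Proposition \ref{P:usc} and Lemma \ref{L:opt}.
\end{proof}

\subsection{Reflection on the line}\label{S:refl}

Let $d=1$ and $X\not\equiv0$. We recall some facts about reflection. From every starting point its law converges in total variation to the unique stationary law $\pi^{a,b}$; see \cite{AAGP}. Indeed, the solutions from all starting points have merged once $|X_t|>b-a$. By the explicit formula in \cite{KLRS}, moving both barriers by at most $\delta$ moves the reflected path by at most $\delta$, uniformly in time. Hence the law $P^{a,b}$ of the stationary reflection, together with its noise, is continuous on $\{a\le b\}$. By the comparison theorem in the same paper, changing the starting point changes $U$ and $D$ by bounded amounts. So the ergodic cost of a reflection does not depend on the starting point, and equals that of its stationary version.

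The optimality of barriers in the next proposition is due to \cite{MO}, under the hypotheses of that paper. We also need uniqueness, so we give a direct proof. It uses the standard first-order conditions of singular control, as in \cite{CH}.

\begin{proposition}\label{P:refl}
Suppose also that $k$ is $C^1$.
\begin{itemize}
\item[\rm(i)] Let $0<\e\le\bar\e$. Then $V$ is $C^1$, and $a=\max\{V'=-q_u\}$ and $b=\min\{V'=q_d\}$ satisfy $\min H\le a<b\le\max H$. From each $x$, the reflection in $[a,b]$ is the only minimizer, and it satisfies
\begin{equation}\label{E:adj}
V'(Y_t)=A_t:=\E\Big(\int_t^\infty e^{-\e(s-t)}k'(Y_s)\,ds\Bigm|\cF_t\Big).
\end{equation}
Moreover $B(\e,\mu)=\{P^{a,b}\}$.
\item[\rm(ii)] If $(a,b)$ is a limit point of these barriers as $\e\downarrow0$, then $B(0,\mu)=\{P^{a,b}\}$, and the reflection in $[a,b]$ attains $G(\mu)$ from every $x$.
\end{itemize}
\end{proposition}

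\begin{proof}
\emph{Step 1: minimizers exist.} Take a minimizing sequence adapted to $X$. Write it as $Y^n=x+X+U^n-D^n$, where $U^n$ and $D^n$ are the increasing and decreasing variations, including the initial jump. Its cost is
\[
\E\int_0^\infty e^{-\e t}\big(k(Y^n_t)+\e q_uU^n_t+\e q_dD^n_t\big)\,dt.
\]
So $U^n_t$ and $D^n_t$ are bounded in $L^1$ for each $t$. By the theorem of \cite{Kom} and a diagonal argument, the Ces\`aro means of a subsequence converge a.s.\ at all rational times. They then converge at all continuity points of the right-continuous versions of the limits. Convexity and Fatou's lemma show that these limits define a minimizer adapted to $X$.

\emph{Step 2: the derivative.} Let $Y$ be optimal. It is bounded by Lemma \ref{L:opt}, so $A$ is bounded, and we take it c\`adl\`ag. If $Y$ is a minimizer from $x$, then using $Y+h$ from $x+h$ gives $V(x+h)\le V(x)+h\E A_0+o(h)$. The convex function $V$ is therefore differentiable everywhere, and hence $C^1$. For any optimal $Y$, Lemma \ref{L:dpp}(i) applied to $Y+h$ gives $V(Y_t+h)\le V(Y_t)+hA_t+o(h)$. So \eqref{E:adj} holds, simultaneously for all $t$ by right continuity.

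By \eqref{E:lip}, $-q_u\le V'\le q_d$. By \eqref{E:init} and $Y_0\in H$, we have $V'=q_d$ on $[\max H,\infty)$ and $V'=-q_u$ on $(-\infty,\min H]$. This gives the bounds on $a$ and $b$.

\emph{Step 3: optimal controls stay in $[a,b]$.} Suppose that $Y$ is optimal and $\P(Y_t>b)>0$. After conditioning on this event and shifting time, we may assume that $Y_0>b$. Let $Y'$ be the minimizer from $b$ given by Step 1, driven by the same noise. By \eqref{E:init} and the definition of $b$, we have $Y'_0=b$. The two controls differ on an initial time interval. By strict convexity their midpoint $Y''$ satisfies
\[
\E\rho''_0<\tfrac12\big(\E V(Y_0)+V(b)\big)=\E V(Y''_0),
\]
where we used that $V$ is affine on $[b,\infty)$. This contradicts Lemma \ref{L:dpp}(i). The lower barrier is treated in the same way.

\emph{Step 4: they act only at the barriers.} Let $Y$ be optimal and let $\xi=U-D$ be the minimal decomposition, so that $Q=q_uU+q_dD$. For $0<\delta<1$, the control $Y-\delta(U\wedge n)$ has the same initial state, and so costs at least as much as $Y$. Divide the difference of the costs by $\delta$ and let $\delta\downarrow0$. By Fubini's theorem and optional projection,
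\[
\E\int_0^\infty e^{-\e t}(A_t+q_u)\,d(U_t\wedge n)\le0.
\]
By \eqref{E:adj} the integrand is nonnegative, and it is positive where $Y_t>a$. So $dU$ is carried by $\{Y=a\}$. Likewise $dD$ is carried by $\{Y=b\}$.

Thus every optimal control is the reflection in $[a,b]$ from $Y_0$. In particular the nonempty set $B(\e,\mu)$ equals $\{P^{a,b}\}$. For a minimizer from $x$, \eqref{E:init} forces $Y_0$ to be the point of $[a,b]$ nearest to $x$. This proves (i). Part (ii) follows from Lemma \ref{L:join} and the facts recalled above.
\end{proof}

\subsection{Proof of Theorem \ref{T:convex}}

Choose $\bar\e\in(\e,\kappa)$. Part (i) follows from Lemmas \ref{L:opt} and \ref{L:join}. In (ii), Proposition \ref{P:refl} shows that each equilibrium comes from an equilibrium pair. Conversely, the stationary reflection of an equilibrium pair satisfies Definition \ref{D:eq}.

For (iii), let $P^i$, $i=1,2$, be the laws of equilibria at rates $\e_i\le\bar\e$, with marginals $\mu_i$. Couple them as in Lemma \ref{L:join}. By (i), $\Delta=Y^2_0-Y^1_0$ is bounded. For $0<\theta<1$ let $P_\theta\in\cS$ be the law of $(1-\theta)Y^1+\theta Y^2$. We have $\Phi(\e_1,\mu_1,P_\theta)\ge0=\Phi(\e_1,\mu_1,P^1)$. The Lipschitz bound on $w$ and strong convexity give
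\begin{align*}
-\e_1\bar q\,\theta\,\E|\Delta|&\le I(P_\theta,\mu_1)-I(P^1,\mu_1)\\
&\le\theta\big(I(P^2,\mu_1)-I(P^1,\mu_1)\big)-\tfrac\lambda2\theta(1-\theta)\E|\Delta|^2.
\end{align*}
Divide by $\theta$ and let $\theta\downarrow0$. Then add the same inequality with the indices exchanged. The terms $\ell(P^i)$ cancel, and we obtain
\[
\lambda\E|\Delta|^2+\int\big(c(x,\mu_1)-c(x,\mu_2)\big)(\mu_1-\mu_2)(dx)\le\bar q(\e_1+\e_2)\E|\Delta|.
\]
Now use \eqref{E:mono}, $W_2(\mu_1,\mu_2)^2\le\E|\Delta|^2$ and the Cauchy--Schwarz inequality. This gives
\[
W_2(\mu_1,\mu_2)\le\frac{\bar q(\e_1+\e_2)}{\lambda-\gamma},
\]
which proves both uniqueness at rate zero and the estimate. Equality is attained in Section \ref{S:other}.\qed

\subsection{Scalar models}

\begin{proof}[Proof of Theorem \ref{T:scalar}, part {\rm(i)} and necessity in {\rm(ii)}]
Fix any $\bar\e\ge1$. For each $p$, the frozen cost $k=c_0(\cdot,p)$ satisfies Assumption \ref{A} with $g=k$ and $\kappa=\infty$. Let $a<b$ be its barriers at a rate $\e\in(0,\bar\e]$. We bound them uniformly in $p$, adapting the argument of \cite[Proposition 3.1]{O}.

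By \eqref{E:adj}, $q_d=V'(b)\le k'(b)/\e$. So $b>0$, and similarly $a<0$. Suppose that $b>3$, and start the reflection at $b-2$. It stays in $[b-3,b-1]$ before the time $\tau$ in \eqref{E:tau}. Optional stopping in \eqref{E:adj} gives
\[
q_d\ge V'(b-2)\ge k'(b-3)\,e^{-\bar\e}\,\E\tau-q_u.
\]
By Definition \ref{D:scalar}, this and the symmetric estimate give $[a,b]\subset[-L,L]$, with $L$ independent of $p$ and $\e$. By Proposition \ref{P:refl}(ii), the stationary best response at rate zero is also carried by $[-L,L]$.

Replace $f$ by $f_L(x)=f((-L)\vee x\wedge L)$. In both games, every equilibrium law at a rate $\e\le\bar\e$ is carried by $[-L,L]$. So the two games have the same equilibrium pairs at these rates. The new game satisfies Assumption \ref{A} with
\[
g(x)=\min\{c_0(x,p)\colon p\in f([-L,L])\},
\]
since $\kappa=\infty$ and $M$ is bounded. Theorems \ref{T:exist} and \ref{T:convex}(ii) now give existence. They also give necessity in (ii), because the diagram is the image of $\Gamma$, taken over $[0,1]$, under the continuous map $(\e,\mu)\mapsto(\e,\int f_L\,d\mu)$.

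Finally, if $(\e_n,a_n,b_n)\to(0,a,b)$, then $P^{a_n,b_n}\to P^{a,b}$. Since $\Sigma$ is compact, $P^{a,b}\in B(0,\pi^{a,b})$. So $(a,b)$ is an ergodic equilibrium pair. The values converge by Theorem \ref{T:erg}(i).
\end{proof}

\section{Examples}\label{S:ex}

\subsection{Compound Poisson games with a prescribed diagram}

\begin{proof}[Proof of sufficiency in Theorem \ref{T:scalar}{\rm(ii)}]
\emph{Step 1: a function with the right zeros.} Choose $r$ with $Z\subset[0,1]\times(-r,r)$. Taking a closure, we find a compact connected subset of $Z$ that contains points $(0,p_0)$ and $(1,p_1)$. Put
\[
Z'=Z\cup\big((-\infty,0]\times\{p_0\}\big)\cup\big([1,\infty)\times\{p_1\}\big).
\]
In a rectangle, a path from the top to the bottom meets every compact connected set that joins the left and right sides. So the half-planes $\{p\ge r\}$ and $\{p\le-r\}$ lie in different components of $\R^2\setminus Z'$.

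Like every closed set, $Z'$ is the zero set of a smooth nonnegative function whose derivatives all vanish on it. Change the sign of this function on the component that contains $\{p\ge r\}$. The result is smooth and has the sign of $-p$ for $|p|\ge r$. Interpolate between it and $-p$ with a smooth cutoff on $r\le|p|\le2r$. We obtain $\psi\in C^\infty(\R^2)$ with zero set $Z'$ and $\psi(\e,p)=-p$ for $|p|\ge2r$.

\emph{Step 2: the game.} Let $\chi$ be smooth, equal to $1$ on $[1,2]$ and supported in $[1/2,3]$. The function
\[
\theta(s,p)=\chi(|s|)\big(p+\psi(|s|-1,p)\big)
\]
is smooth, compactly supported, even in $s$, and zero at $s=0$. Fix $\Lambda>2\sup|\partial_s\theta|$. Define $c_0$ by requiring that $c_0(0,p)=0$ and that $\partial_xc_0(\cdot,p)$ be the inverse of $s\mapsto\Lambda s+\theta(s,p)$. Then $c_0$ is smooth and minimal at $x=0$, and
\[
\frac2{3\Lambda}\le\partial_{xx}c_0\le\frac2\Lambda.
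\]
Let $f(x)=x$ and $q_u=q_d=1$. Let $X$ be compound Poisson with rate one and equally likely jumps $\pm5\Lambda$. All the hypotheses of \cite{O} hold.

\emph{Step 3: the best response.} Fix $p$ and $\e\in(0,1]$, write $k=c_0(\cdot,p)$, and put
\begin{equation}\label{E:ab}
a=p+\psi(\e,p)-\Lambda(1+\e),\qquad b=p+\psi(\e,p)+\Lambda(1+\e).
\end{equation}
Then $k'(b)=-k'(a)=1+\e$. Since $b-a<5\Lambda$, each jump sends the reflection $Y$ in $[a,b]$ to $a$ or $b$ with equal probabilities. Hence $\pi^{a,b}=\frac12(\delta_a+\delta_b)$ and $\E(k'(Y_{t+s})\mid\cF_t)=e^{-s}k'(Y_t)$. The process $A$ defined in \eqref{E:adj} is therefore $k'(Y_t)/(1+\e)$. It lies in $[-1,1]$, and equals $-1$ at $a$ and $1$ at $b$.

Start $Y$ from $x$, and let $Y'$ be a control of finite cost with the same noise. Put $\eta=Y-x-X$ and $\eta'=Y'-x-X$, both null at $0-$. Then $A\,d\eta=-|d\eta|$. By convexity, Fubini's theorem and optional projection,
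\begin{align*}
\E\int_0^\infty e^{-\e t}\big(k(Y'_t)-k(Y_t)\big)\,dt&\ge\E\int_{[0,\infty)}e^{-\e t}A_t\,d(\eta'-\eta)_t\\
&\ge\E\int_{[0,\infty)}e^{-\e t}\big(|d\eta_t|-|d\eta'_t|\big).
\end{align*}
So $Y$ is a minimizer. By Proposition \ref{P:refl}, \eqref{E:ab} gives the unique stationary best response for $0<\e\le1$, and also for $\e=0$.

Its mean is $p+\psi(\e,p)$. So $p$ is an equilibrium value if and only if $\psi(\e,p)=0$, that is, $(\e,p)\in Z$. For this $X$, the stationary law of any reflection has atoms at both barriers. It therefore determines the pair.
\end{proof}

\begin{remark}
Let $Z$ be the closure of $\{(\e,\sin(1/\e))\colon0<\e\le1\}$. The discounted equilibrium is then unique for each $\e\in(0,1]$, and has no limit as $\e\downarrow0$. So the hypothesis of Theorem \ref{T:erg}{\rm(ii)} cannot be dropped. Graphs of continuous functions show that convergence can be arbitrarily slow even when these equilibria and the ergodic one are all unique. Adding an isolated point with $\e=0$ gives an ergodic equilibrium that is not a limit of discounted ones.
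\end{remark}

\subsection{Sharpness of the general results}\label{S:other}

In these three examples $q(z)=|z|$.

\emph{The threshold $\kappa$.} Let $X\not\equiv0$ and $c=g=\kappa\sqrt{1+|x|^2}$, with $0<\kappa\le\e$. For any control,
\[
c(Y_0+X_t)\le c(Y_t)+\kappa|\xi_t|\le c(Y_t)+\e Q_t,
\]
and the first inequality is strict when $\xi_t\ne0$. Since $\int_0^\infty e^{-\e t}dQ_t=\e\int_0^\infty e^{-\e t}Q_t\,dt$, an equilibrium must have $\xi=0$. But $Y_0+X$ is not stationary, for otherwise the characteristic function of $X_1$ would equal one near the origin. So $\cE_\e=\emptyset$.

\emph{Reflections do not suffice without convexity.} Let $X$ be a Poisson process and $c(x,\mu)=x^2+\int e^{-|x-y|}\mu(dy)$. Every stationary reflection is a constant $b$. Against $\delta_b$, the two constant controls $b\pm h$ save $h+o(h)$ per unit time on average, and reaching either costs $h$. So there is no equilibrium pair for $0\le\e<1$. Theorem \ref{T:exist} still gives an equilibrium at every rate.

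\emph{The constant in Theorem \ref{T:convex}{\rm(iii)}.} Let $X$ be a Poisson process, let $\varphi(y)=(-1)\vee y\wedge1$, and put
\[
c(x,\mu)=\frac\lambda2\Big(x-\frac\gamma\lambda\,\varphi\Big(\int y\,\mu(dy)\Big)\Big)^2.
\]
Assumption \ref{A} holds with $g=\frac\lambda2((|x|-1)^+)^2$. Condition \eqref{E:mono} holds because $\varphi$ is $1$-Lipschitz. Each equilibrium law is some $\delta_b$. For $\e>0$, \eqref{E:adj} at $b$ reads $\lambda b-\gamma\varphi(b)=\e$. Hence $b=\e/(\lambda-\gamma)$ for $0<\e\le\lambda-\gamma$, and $\mu_0=\delta_0$. The estimate is then an equality.

\section{Relation to finite-player games}\label{S:N}

We close with the usual approximation argument. Let $c=g+F$, with $F\ge0$ bounded and continuous. Let $\mu\in\cE_\e$, and suppose that
\[
\omega(\nu):=\sup_x|F(x,\nu)-F(x,\mu)|\to0\quad\text{as }\nu\to\mu.
\]
Let $Y^1,\dots,Y^N$ be independent copies of an equilibrium with marginal $\mu$. Player $i$ starts from $Y^i_0$ and pays the running cost $c(\cdot,\mu^{-i}_t)$, where $\mu^{-i}_t=\frac1{N-1}\sum_{j\ne i}\delta_{Y^j_t}$. A deviation is any admissible control driven by that player's noise and adapted to the joint filtration. The other processes are held fixed.

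\begin{proposition}
Put $r_N=2\,\E\,\omega(\mu^{-1}_0)$. Then $r_N\to0$. No deviation lowers the expected cost by more than $r_N/\e$ if $\e>0$, or by more than $r_N$ if $\e=0$.
\end{proposition}

\begin{proof}
By stationarity, each $\mu^{-i}_t$ is the empirical measure of $N-1$ independent samples from $\mu$. So $r_N\to0$ by bounded convergence. For any control of player $i$, replacing $\mu^{-i}_t$ by $\mu$ changes the expected running cost by at most $r_N/2$ at each time. Against $\mu$ no deviation is profitable, by Definition \ref{D:eq}, Lemma \ref{L:dpp}(i) and \eqref{E:lip}.
\end{proof}

\end{document}
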